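\documentclass[10pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newcommand{\R}{\mathbb{R}}

\title{Multichannel Spike Registration: A Short Convergence Proof by Positivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aligning two labelled sets of spikes by an affine map is a basic step in the invariant networks of Buchanan, Yan, Haber and Wright. Their main theorem says that gradient descent solves this nonconvex problem at a linear rate once the spikes are smoothed enough. Its proof treats each step as a perturbation of a least squares step, and uses an induction to keep the perturbation small. We observe that no smallness is needed: in homogeneous coordinates, each step multiplies the error by a symmetric matrix between $0$ and $I$, wherever the iterate lies. One inequality, applied twice, then proves the theorem with its original step sizes and constants. The same argument gives linear convergence from every initialization at every smoothing level. It also lowers the smoothing variance needed for the original rate by a factor proportional to the condition number.
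\end{abstract}

\section{Introduction}

A vision system can handle an unknown change of pose by optimizing over transformations instead of enumerating them. Buchanan, Yan, Haber and Wright \cite{BYHW22} build detection networks on this principle. The upper layers of these networks align \emph{occurrence maps}, which have one channel for each part of an object and a spike where that part was found. The main theorem of their paper \cite[Theorem 5.1]{BYHW22} guarantees that, under sufficient gaussian smoothing, gradient descent recovers the affine map between two such signals at the rate $1-1/(2\kappa)$. Here $\kappa$ is a condition number of the spike locations.

In this problem a gradient step is a least squares step in which spike $i$ carries a weight $w_i\in(0,1]$ that decays with its misalignment. The proof in \cite[Appendix B]{BYHW22} compares these weights with $1$. It writes the iteration as a $6\times6$ system, factors out a Kronecker product, splits off a perturbation, and estimates the diagonal and off-diagonal blocks separately. The resulting bound on the contraction factor is
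\begin{equation}\label{eq:old}
1-\frac1\kappa+2\max_i\,(1-w_i).
\end{equation}
This is below $1$ only when all weights are within $1/(2\kappa)$ of $1$, so the weights and the error have to be controlled together by induction. This raises a question:
\begin{quote}\centering
\textbf{Must the weights be close to one, or is it enough that they lie between zero and one?}
\end{quote}
It is enough. A sum of positive semidefinite matrices is monotone in its coefficients, and this alone replaces \eqref{eq:old} by
\begin{equation}\label{eq:new}
1-\frac{\min_i w_i}{\kappa}.
\end{equation}
This factor is always below $1$, so the error never grows. The weights therefore stay bounded below, and a second use of \eqref{eq:new} gives the rate. The vectorization, the perturbation estimates and the joint induction all disappear. The hypothesis on the smoothing is used only in the last line, to evaluate a constant.

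Section~\ref{sec:related} attributes the ingredients. Section~\ref{sec:theory} sets up the model and states the theorem, and Section~\ref{sec:discussion} discusses its scope. Appendix~\ref{app:proof} contains the whole proof, starting from the definition of the objective. It uses only standard facts about gaussian densities and matrix norms.

\section{Related Work}\label{sec:related}

\paragraph{Registration with gaussian smoothing.}
The model, the inverse parameterization and the step sizes are due to \cite{BYHW22}, which contains the only earlier proof of the theorem that we know. We keep three ideas from that proof and derive each again: putting the objective in closed form, rescaling the two blocks of the error according to their step sizes, and bounding the residuals by the rescaled error. What we replace is the analysis of the iteration. Gaussian kernel objectives for aligning point sets appear earlier in \cite{TK04}, and the closed form for the $L^2$ distance between gaussian mixtures is used for registration in \cite{JV05}.

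\paragraph{Reweighted least squares.}
In closed form, the objective is a linear regression under the Welsch loss, whose interpretation through weights is classical \cite{HW77}. For this loss, also known as the correntropy criterion, Chen et al.\ \cite{CWZ15} prove convergence of a fixed-point iteration when the bandwidth is large. Mei, Bai and Montanari \cite{MBM18} analyze gradient descent for nonconvex robust regression with random data.

\paragraph{Contraction from the semidefinite order.}
Bounding an iteration matrix $I-\eta X^*WX$ through the extreme entries of a diagonal matrix $W$ is a standard device. The closest instance we know is the analysis of generalized linear models by Oymak and Soltanolkotabi \cite{OS19}, where assumptions on the link function bound the entries above and away from zero. Gaussian weights have no positive lower bound over the whole parameter space. Along the trajectory, however, their upper bound implies one, and this is why the device applies here.

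\section{Guaranteed Registration at Every Smoothing Level}\label{sec:theory}

\paragraph{Notation.}
The transpose of $M$ is $M^*$, its Frobenius norm is $\|M\|_F$, and its extreme singular values are $s_{\min}(M)$ and $s_{\max}(M)$. For symmetric matrices, $M\preceq N$ means that $N-M$ is positive semidefinite. The gaussian density on $\R^2$ with mean $p$ and covariance $M$ is $g_{p,M}$. We set $\tau_{A,b}(x)=Ax+b$ and write $\mathbf 1$ for the all-ones vector.

\subsection{Multichannel Spike Model}

The observation $X$ and the target $X_o$ have $c$ channels. Their $i$-th channels are Dirac masses at points $u_i$ and $v_i$ of $\R^2$, respectively, and
\[
v_i=A_\star u_i+b_\star,\qquad i=1,\dots,c.
\]
Given smoothing parameters $\sigma,\sigma_0>0$, the objective is
\begin{equation}\label{eq:objective}
\varphi(A,b)=\frac1{2c}\sum_{i=1}^c\Bigl\|
g_{0,\sigma^2I-\sigma_0^2AA^*}*\Bigl(|\det A|^{-1}\,(g_{0,\sigma_0^2I}*X_i)\circ\tau_{A^{-1},-A^{-1}b}\Bigr)
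-g_{0,\sigma^2I}*(X_o)_i\Bigr\|_{L^2}^2 .
\end{equation}
This is the function $\varphi^{\mathrm{inv}}_{L^2,\sigma}$ of \cite{BYHW22}, with the inverse parameterization written out.

Formula \eqref{eq:objective} makes sense when $A$ is invertible and $\sigma_0s_{\max}(A)<\sigma$. On that open set it equals the expression \eqref{eq:closed} below, which is real analytic on all of $\R^{2\times2}\times\R^2$. We let $\varphi$ denote this unique analytic extension. The proof in \cite{BYHW22} does the same implicitly, since it differentiates the closed form at every iterate. The convention changes nothing for a trajectory that stays in the open set.

\subsection{Convergence Guarantee}

Part (b) of the following statement is \cite[Theorem 5.1]{BYHW22}. Part (a) is what the proof naturally gives.

\begin{theorem}[Affine Registration of Multichannel Spikes]\label{thm:main}
Suppose that $U=[u_1,\dots,u_c]$ has rank $2$ and satisfies $U\mathbf 1=0$. Put
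\[
s=s_{\max}(U),\qquad \kappa=\frac{s^2}{s_{\min}(U)^2},\qquad R=\max_i\|u_i\|_2 .
\]
Consider the iteration
\[
A_{k+1}=A_k-t_A\nabla_A\varphi(A_k,b_k),\qquad b_{k+1}=b_k-t_b\nabla_b\varphi(A_k,b_k),
\]
with $t_A=8\pi c\sigma^4/s^2$ and $t_b=8\pi\sigma^4$, and measure its error by
\[
\mathcal E_k=\frac{8\pi\sigma^4}{t_A}\|A_k-A_\star\|_F^2+\|b_k-b_\star\|_2^2 .
\]
\begin{enumerate}
\item[(a)] For every $\sigma>0$, every initialization $(A_0,b_0)$ and every $k\ge0$,
\[
\mathcal E_k\le\Bigl(1-\frac{e^{-D^2/(4\sigma^2)}}{\kappa}\Bigr)^{2k}\mathcal E_0,
\quad\text{where}\quad
D^2=\frac{2R^2}{s^2}\Bigl(s^2\|A_0-A_\star\|_F^2+c\|b_0-b_\star\|_2^2\Bigr).
\]
\item[(b)] In particular, if $A_0=I$, $b_0=0$ and
\begin{equation}\label{eq:sigma}
\sigma^2\ge\frac{2R^2}{s_{\min}(U)^2}\Bigl(s^2\|A_\star-I\|_F^2+c\|b_\star\|_2^2\Bigr),
\end{equation}
then $\mathcal E_k\le\bigl(1-\frac1{2\kappa}\bigr)^{2k}\mathcal E_0$ for every $k\ge0$.
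\end{enumerate}
\end{theorem}

The length $D$ bounds the distance from any spike to its target throughout the run. Condition \eqref{eq:sigma} reads $\sigma^2\ge\kappa D^2$, whereas part (a) gives the rate in (b) as soon as $\sigma^2\ge D^2/(4\ln2)$. The required variance thus drops by a factor $4\kappa\ln2$. Part (a) also shows that $(A_\star,b_\star)$ is the only critical point of $\varphi$, for every $\sigma$: an iteration started at a critical point never moves, and yet its error tends to zero.

\section{Discussion}\label{sec:discussion}

\paragraph{The role of smoothing.}
In this model smoothing is needed only for speed, and the exponential slowdown that part (a) allows at small $\sigma$ does occur. Take $A_0=A_\star=I$, $b_0=0$ and $b_\star\ne0$. All spikes then have the same residual, so the update \eqref{eq:update} and $U\mathbf 1=0$ give $A_k=I$ and
\[
b_{k+1}-b_\star=\bigl(1-e^{-\|b_k-b_\star\|_2^2/(4\sigma^2)}\bigr)(b_k-b_\star).
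\]
Until the distance to $b_\star$ has been halved, each step has length at most $\|b_\star\|_2\,e^{-\|b_\star\|_2^2/(16\sigma^2)}$. Halving it therefore takes at least $\frac12e^{\|b_\star\|_2^2/(16\sigma^2)}$ steps.

\paragraph{Clutter and discretization.}
Like the original theorem, ours concerns continuum signals with one spike per channel and an exact affine match. These assumptions make each residual a linear function of the parameter error. Spurious spikes and interpolation on a pixel grid add further terms to the iteration, and we make no claim about them.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

\begin{proof}
\textbf{The gradient step.}
By an affine change of variables, the function in large parentheses in \eqref{eq:objective} is the density $g_{Au_i+b,\,\sigma_0^2AA^*}$. Covariances add under convolution, so the $i$-th summand is $\|g_{Au_i+b,\,\sigma^2I}-g_{v_i,\,\sigma^2I}\|_{L^2}^2$. For the same reason,
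\[
\langle g_{p,\sigma^2I},\,g_{q,\sigma^2I}\rangle_{L^2}=g_{0,2\sigma^2I}(p-q)=\frac{e^{-\|p-q\|_2^2/(4\sigma^2)}}{4\pi\sigma^2}.
\]
Expanding the squares gives
\begin{equation}\label{eq:closed}
\varphi(A,b)=\frac1{4\pi c\sigma^2}\sum_{i=1}^c(1-w_i),
\qquad w_i=e^{-\|r_i\|_2^2/(4\sigma^2)}\in(0,1],
\qquad r_i=Au_i+b-v_i .
\end{equation}
The gradient of $1-w_i$ with respect to $r_i$ is $w_ir_i/(2\sigma^2)$. Writing $r_{ik}$ and $w_{ik}$ for the values at $(A_k,b_k)$, the iteration is therefore
\begin{equation}\label{eq:update}
A_{k+1}=A_k-\frac1{s^2}\sum_iw_{ik}\,r_{ik}u_i^*,\qquad
b_{k+1}=b_k-\frac1c\sum_iw_{ik}\,r_{ik}.
\end{equation}

\medskip\noindent\textbf{One inequality.}
Pass to homogeneous coordinates by setting
\[
E_k=\bigl[\,s(A_k-A_\star),\ \sqrt c\,(b_k-b_\star)\,\bigr]\in\R^{2\times3},
\qquad
z_i=\begin{bmatrix}u_i/s\\ 1/\sqrt c\end{bmatrix}\in\R^3 .
\]
Then $\|E_k\|_F^2=c\,\mathcal E_k$ and $r_{ik}=E_kz_i$, and \eqref{eq:update} reads
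\[
E_{k+1}=E_k\Bigl(I-\sum_iw_{ik}\,z_iz_i^*\Bigr).
\]
Since $U\mathbf 1=0$, we have $\sum_iz_iz_i^*=\operatorname{diag}(UU^*/s^2,\,1)$, whose eigenvalues lie in $[1/\kappa,1]$. Each $z_iz_i^*$ is positive semidefinite, and each weight lies between $m_k=\min_iw_{ik}>0$ and $1$. Hence
\[
0\preceq I-\sum_iw_{ik}\,z_iz_i^*\preceq\Bigl(1-\frac{m_k}\kappa\Bigr)I,
\]
and so
\begin{equation}\label{eq:key}
\|E_{k+1}\|_F\le\Bigl(1-\frac{m_k}\kappa\Bigr)\|E_k\|_F .
\end{equation}

\medskip\noindent\textbf{Two applications.}
First, \eqref{eq:key} shows that $\|E_k\|_F\le\|E_0\|_F$ for all $k$. As $s^2\le\|U\|_F^2\le cR^2$, it follows that
\[
\|r_{ik}\|_2^2\le\|z_i\|_2^2\,\|E_0\|_F^2
\le\Bigl(\frac{R^2}{s^2}+\frac1c\Bigr)\|E_0\|_F^2
\le\frac{2R^2}{s^2}\|E_0\|_F^2=D^2 .
\]
Thus $m_k\ge e^{-D^2/(4\sigma^2)}$ for all $k$. Second, inserting this bound in \eqref{eq:key} gives (a).

In (b), the hypothesis says that $\sigma^2\ge\kappa D^2\ge D^2$. Hence $e^{-D^2/(4\sigma^2)}\ge e^{-1/4}>\frac12$, and (b) follows from (a).
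\end{proof}

\end{document}
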